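# Which UCQ-Rewritings Come from Finite Unification Sets? A Characterization for Sparse Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite set of existential rules is a finite unification set (*fus*) if every conjunctive query can be rewritten into a finite union of conjunctive queries. We ask which rewritings arise in this way. Rules are constant-free and may use auxiliary predicates, and the predicates of the data are disjoint from those of the queries. We consider the queries that satisfy a computable sparsity bound, a notion that covers bounded treewidth, bounded degree and planarity when the number of constants is bounded. First, we show that a function from these queries to unions of conjunctive queries is, up to equivalence, the rewriting function of a *fus* if and only if it is computable, monotone, and compatible with conjunction and with substitution of constants. Then, we show that sparsity is the exact limit. A subgraph-closed class of query shapes has a computable sparsity bound if and only if every such function on all queries has a *fus* that is sound everywhere and complete on that class.

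## 1 Introduction

In Ontology-Based Data Access, a query is answered over a database enriched with an ontology. One of the main techniques rewrites the query into a union of conjunctive queries (UCQ) that can be evaluated on the data alone. A finite set of existential rules for which this is always possible is called a finite unification set, or *fus* [BLMS11]. The property is also known as bounded derivation depth. Linear rules [CGL12] and sticky rules [CGP10] are the best-known examples.

König, Leclère, Mugnier and Thomazo [KLMT13] showed that, under a *fus*, every query has a unique minimal sound and complete rewriting set, and that a single breadth-first algorithm computes it. Thus every *fus* defines a computable function from queries to UCQs. Their algorithm is analyzed for an abstract rewriting operator, which need not come from the syntax of the rules. This suggests reversing the point of view: we are given a way of rewriting queries, and we look for a *fus* that explains it.

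**Example 1.** Let $Q_n$ ask for an $e$-path of length $n$ from a $start$ node to an $end$ node. Let $K_n$ be the conjunction of the atoms $E(x_i,x_j)$ for distinct $i,j\le n$. Consider the infinite ontology made of the rules $K_n\to Q_n$, for $n$ prime, where the variables of $Q_n$ are existential. An ad hoc program can rewrite every query on $start$, $e$ and $end$ into a UCQ on $E$. Is there a finite *fus* that gives the same answers?

Existential rules can simulate a Turing machine, so it is not hard to obtain the right answers. The difficulty is to obtain a *fus*. Rewriting must terminate on *all* queries and be complete for *all* facts, including those that mention auxiliary predicates. A fact may describe a forged configuration of the machine, and a query may ask for one. The usual simulations then have derivations of unbounded depth.

Expressive power is well understood for other kinds of rules. Arbitrary existential rules express the recursively enumerable homomorphism-closed queries [RT15], and rules with a terminating standard chase express the decidable ones [BCK+21]. For ontologies that must serve all queries at once, characterizations by closure properties are given in [ZZY16, ZJ22]. These constructions do not preserve rewritability, and no recursive language captures all first-order rewritable ontologies [ZZY+20]. For *fus*, we know only of results on particular phenomena. Some *fus* have rewritings of $k$-fold exponential size, for any fixed $k$ [OMCR22]. On the other hand, no *fus* can entail arbitrarily large tournaments without entailing a loop [LOT26].

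**Paper contributions.** We fix disjoint sets of data predicates and query predicates, as in [ZZY+20], and allow the rules to use further predicates. We address two questions.

1. Which functions from queries to UCQs are the rewriting function of a *fus*?
2. How does the answer depend on the shape of the queries?

Such a function must be computable. It must also satisfy three elementary closure conditions, and we then call it *coherent*. Our main result is that nothing more is needed on the queries that satisfy a given computable sparsity bound (Theorem 2). Sparsity means that the variables of the query form a graph of bounded expansion [NO12], and that boundedly many constants lie near each variable. Consequently, any constant-free first-order ontology for which these queries are effectively UCQ-rewritable can be replaced, on these queries, by a finite *fus* (Corollary 1). The algorithm of [KLMT13] can then do the work of any special-purpose rewriter for that ontology. In particular, the answer to Example 1 is yes.

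With respect to the second question, we prove that sparsity is necessary. There is one computable coherent function with the following property: if a *fus* is sound for it, and complete on a subgraph-closed class of shapes, then this class has a computable sparsity bound (Theorem 3). This locates exactly the limit of which [LOT26] gave a first instance.

The main tool is a generic construction (Theorem 1). Given any computable sequence of UCQs, it yields a *fus* that creates the lists whose successive prefixes pass these tests. The machine runs in the direction of rewriting, and rules that make unfinished computations trivially true cut off its infinite branches. Rules that make dangling parts of a query trivially true were used in [OMCR22]. Other borrowed ideas are credited where they appear.

**Paper organization.** Section 2 fixes notation. Section 3 defines coherent functions and sparse queries. Section 4 presents the generic construction, and Section 5 uses it to realize coherent functions. Section 6 shows that sparsity is necessary. Section 7 gives consequences and open questions.

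## 2 Preliminaries

Terms are variables or constants, and predicates have positive arity. A *fact* and a (Boolean conjunctive) *query* are both finite non-empty sets of atoms. Answer variables are represented by constants. We write $A\ge B$ if there is a homomorphism from $A$ to $B$; homomorphisms fix constants. We also use conjunctive queries and UCQs with free variables. Formulas built with $\wedge$, $\vee$ and $\exists$ are silently put in UCQ form.

A *rule* has the form $B\to\exists\vec z\,H$, where $B$ and $H$ are non-empty conjunctions of atoms without constants, and every variable of $H$ outside $\vec z$ occurs in $B$. A *rewriting set* of $Q$ with $\mathcal R$ is a set $\mathcal Q$ of queries such that, for every fact $D$, we have $D,\mathcal R\models Q$ if and only if some element of $\mathcal Q$ maps to $D$. A finite set $\mathcal R$ of rules is a *fus* if every query, on any predicates, has a finite rewriting set. In that case the algorithm of [KLMT13] computes the minimal one, and introduces no new constant.

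**Property 1.** *A finite set $\mathcal R$ of rules is a fus if and only if, for every query $Q$, there is $N$ such that every fact that entails $Q$ with $\mathcal R$ has a subset of at most $N$ atoms that does so.*

*Proof.* Given a finite rewriting set, take for $N$ the size of its largest element. Conversely, consider the facts with at most $N$ atoms, on the predicates of $\mathcal R$ and $Q$ and with constants from $Q$, that entail $Q$ with $\mathcal R$. There are finitely many up to renaming of variables. They form a rewriting set, because rules have no constants. □

A *trigger* is a rule together with a homomorphism from its body. The *chase* of $D$ applies every trigger exactly once, in a fair order. A trigger *creates* fresh terms, called *nulls*, for its existential variables, and it *produces* those atoms of its instantiated head that were not yet present. Nulls are ordered by age, and the terms of $D$ are older than all nulls. The chase is a model of $D$ and $\mathcal R$, and $D,\mathcal R\models Q$ if and only if $Q$ maps to it.

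## 3 Rewriting Functions and Sparse Queries

Let $S$ and $T$ be disjoint, finite, non-empty sets of predicates. A *database* is a fact on $S$ without variables. An *$S$-query* is a query on $S$, and a *$T$-query* is a query on $T$.

**Definition 1 (Shape, sparse query).** A *shape* is a finite simple graph whose vertices are terms. The shape of a query has the terms of the query as vertices, two of them being adjacent if they occur in a common atom.

Given a linear order on the variables of a shape, a term $u$ is *$r$-reachable* from a variable $v$ if:

- $u$ is a constant or a variable smaller than $v$, and
- some path of length at most $r$ joins $v$ to $u$, and all its inner vertices are variables greater than $v$.

A *bound* is a computable non-decreasing function $f$ on the positive integers. A shape is *$f$-sparse* if it has an order in which, for all $v$ and $r$, at most $f(r)$ terms are $r$-reachable from $v$. We denote by $\mathcal C_f$ the set of $T$-queries with an $f$-sparse shape.

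Without constants, this is the condition on strong coloring numbers that characterizes bounded expansion [Zhu09, HK21]. The constant bound $k$ gives exactly the graphs of treewidth at most $k$. Planar graphs, graphs of given maximum degree and graphs excluding a given minor are $f$-sparse for a suitable bound $f$ (see [NO12, HK21]). Adding $k$ constants raises the bound by at most $k$.

The set $\mathcal C_f$ is decidable. It is closed under substitution of constants by constants, and under conjunction, where the variables of the two queries are always renamed apart.

**Definition 2 (Rewriting function).** Let $\mathcal C$ be either $\mathcal C_f$ or the set of all $T$-queries. A *rewriting function* $\rho$ on $\mathcal C$ maps each $Q\in\mathcal C$ to a finite set $\rho(Q)$ of $S$-queries, each with the same constants as $Q$. For a database $F$, we write $F\vdash Q$ if some element of $\rho(Q)$ maps to $F$. A rule set $\mathcal R$ *realizes* $\rho$ if, for all databases $F$ and all $Q\in\mathcal C$, we have $F,\mathcal R\models Q$ if and only if $F\vdash Q$.

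**Definition 3 (Coherence).** A rewriting function on $\mathcal C$ is *coherent* if it has the following properties, for all databases $F$ and all queries in $\mathcal C$.

1. *Monotonicity:* if $Q_1\ge Q_2$ and $F\vdash Q_2$, then $F\vdash Q_1$.
2. *Conjunction:* if $F\vdash Q_1$ and $F\vdash Q_2$, then $F\vdash Q_1\wedge Q_2$.
3. *Genericity:* if $F\vdash Q$, then $g(F)\vdash g(Q)$ for every map $g$ from constants to constants.

Closure conditions of this kind are used in [ZZY16, ZJ22]. Monotonicity is the counterpart of the prunability of [KLMT13], for a function that returns its final result in one step.

**Property 2.** *Every fus realizes a computable coherent rewriting function on all $T$-queries.*

*Proof.* Compute the minimal rewriting set of $Q$, and let $\rho(Q)$ consist of its elements on $S$. They have no constants other than those of $Q$. They contain all the constants of $Q$, since the chase introduces none. The three conditions hold for entailment under any constant-free rules. □

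## 4 A Generic Finite Unification Set

We represent lists with a ternary predicate: $cell(u,a,v)$ says that $u$ has first entry $a$ and tail $v$. We write $u[0]=a$ for $\exists v\,cell(u,a,v)$, and $u[m+1]=a$ for $\exists b\,\exists v\,(cell(u,b,v)\wedge v[m]=a)$. We also use unary predicates $nil$ and $ok$. This section proves the following theorem.

**Theorem 1.** *Let $(\Phi_m)_{m\ge0}$ be a computable sequence of constant-free UCQs on $S\cup\{cell,nil\}$, where the free variables of $\Phi_m$ are among $x_0,\dots,x_m$. There is a fus $\mathcal R_\Phi$, which does not use $T$, such that the chase $J$ of any database $F$ has the following properties.*

- **(L1)** *The atoms of $J$ on $S$ are those of $F$. A null is the first argument of at most one atom on $cell$ or $nil$, and a constant of none. In $cell(u,a,v)$, the term $u$ is younger than $a$ and $v$. Some term satisfies $nil$, and for all terms $a,v$ there is $u$ with $cell(u,a,v)$.*
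- **(L2)** *If $ok(y)\in J$ and $y[m]$ exists, then $J\models\Phi_m(y[0],\dots,y[m])$.*
- **(L3)** *If $J\models\Phi_m(t_0,\dots,t_m)$ for all $m<n$, then there is $y$ with $ok(y)\in J$ and $y[m]=t_m$ for all $m<n$.*

### 4.1 A Counter Automaton

Let $k\ge3$ be at least the arity of each predicate of $S$. We use three kinds of *instructions*:

- counter instructions $\mathsf{inc}_i$, $\mathsf{dec}_i$ and $\mathsf{zero}_i$, for finitely many counters $i=1,\dots,d$;
- pointer instructions $\mathsf{head}_j$, $\mathsf{tail}_j$ and $\mathsf{base}_j$ for $j\le k$, and $\mathsf{test}_P$ for $P\in S\cup\{cell,nil\}$;
- the instruction $\mathsf{read}$.

An *automaton* is a finite directed graph whose edges are labeled by instructions. It has an initial state $q_0$, and all edges labeled $\mathsf{read}$ leave $q_0$. A *run* is a path together with initial values for the counters, such that $\mathsf{dec}_i$ is executed only when counter $i$ is positive, and $\mathsf{zero}_i$ only when it is zero. The *trace* of a run is its sequence of non-counter instructions.

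Fix a computable pairing function $\langle\cdot,\cdot\rangle$. In a disjunct of $\Phi_m$, give the free variable $x_l$ the *address* $\langle l,0\rangle$, and give the $j$-th quantified variable ($j\ge1$) the address $\langle m,j\rangle$. For a variable $v$ with address $n$, put
$$\mathsf{at}_j(v)=\mathsf{head}_j\ (\mathsf{tail}_j)^n\ \mathsf{base}_j .$$
The *word* of the disjunct is $\mathsf{at}_1(x_m)$ followed, for each of its atoms $P(v_1,\dots,v_a)$, by
$$\mathsf{test}_P\ \mathsf{at}_1(v_1)\cdots\mathsf{at}_a(v_a).$$
Let $L_m$ be the finite set of words of the disjuncts of $\Phi_m$.

We need an automaton that behaves well even from unreachable configurations. That total functions can be computed in this way is classical [Dav56].

**Lemma 1.** *There is an automaton with the following properties.*

- **(A1)** *The traces of the runs from $q_0$ to $q_0$ that start with all counters at zero are exactly the words $\mathsf{read}\,w_0\cdots\mathsf{read}\,w_{n-1}$ with $n\ge0$ and $w_m\in L_m$.*
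- **(A2)** *There is a non-decreasing function $B$ such that every run that starts, in any state, with all counters at most $N$, and contains at most $N$ reads, has length at most $B(N)$.*

*Proof.* Let $M$ be a Turing machine that computes $L_m$ from $m$. The automaton has counters $m$ and $t$, among others, and repeats the following steps from $q_0$.

1. Execute $\mathsf{read}$ and set $t$ to zero.
2. While $M$ does not halt on $m$ within $t$ steps, increment $t$.
3. Choose a word in the output of $M$ on $m$ after $t$ steps, and execute its instructions. Block if there is no word.
4. Increment $m$ and return to $q_0$.

This gives (A1).

The test in step 2 is primitive recursive. So are the number of words in step 3, their lengths and their letters, with default values if $M$ has not halted. Hence everything except the main loop and the loop of step 2 can be programmed with bounded loops [MR67]. Each bounded loop decrements, at every pass, a counter that its body does not otherwise change. By induction on nesting, such code terminates from any of its states and with any counter values. We let each subroutine first clear its work counters and finally restore its arguments. It is then correct whenever it is entered at its first state.

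A run that starts inside step 2 therefore leaves this step or reaches the beginning of the test. From then on the test is evaluated correctly, with $m$ fixed and $t$ increasing. The loop ends, because $M$ halts on every input. So no infinite run has finitely many reads. The runs considered in (A2) form finitely many finitely branching trees, and König's lemma gives the bound. □

### 4.2 The Rules

We add a unary predicate $dom$, and for each counter a binary predicate $s_i$ and a unary predicate $z_i$. For each state $q$ we add a predicate $C_q$, whose atoms are called *configurations*. We write $C_q$ for the atom
$$C_q(p,\,y,\,c_1,\dots,c_d,\,r_1,\dots,r_k),$$
and $C_q[x{:=}u]$ for this atom with $x$ replaced by $u$. The arguments $r_j$ are the *registers*. Atoms on $cell$, $nil$, $s_i$ and $z_i$ are *memory atoms*, and the first argument of a memory atom is its *owner*.

The set $\mathcal R_\Phi$ has five groups of rules.

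*Domain rules.* $P(x_1,\dots,x_a)\to dom(x_j)$, for every $j$ and every predicate $P$ of a configuration, of a memory atom or of $S$.

*Free rules.*
$$dom(a)\wedge dom(v)\to\exists u\,cell(u,a,v),\qquad dom(v)\to\exists u\,nil(u),$$
$$dom(v)\to\exists u\,s_i(u,v),\qquad dom(v)\to\exists u\,z_i(u).$$

*Exit rules.* These have the heads $\exists u\,C_{q_0}[y{:=}u]$ and $\exists u\,C_q[c_i{:=}u]$, for all $q$ and $i$. In each case the body consists of $dom(x)$ for all variables $x\ne u$ of the head.

*Step rules.* There is one for each edge from $q$ to $q'$. The source state is in the head, so the automaton moves forward when a query is rewritten.

| Label | Rule |
|---|---|
| $\mathsf{inc}_i$ | $C_{q'}[c_i{:=}u]\wedge s_i(u,c_i)\to C_q$ |
| $\mathsf{dec}_i$ | $C_{q'}\to\exists u\,(C_q[c_i{:=}u]\wedge s_i(u,c_i))$ |
| $\mathsf{zero}_i$ | $C_{q'}\wedge z_i(c_i)\to\exists u\,(C_q[c_i{:=}u]\wedge z_i(u))$ |
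| $\mathsf{read}$ | $C_{q'}\to\exists u\,(C_q[y{:=}u]\wedge cell(u,r_1,y))$ |
| $\mathsf{head}_j$ | $C_{q'}[r_j{:=}u]\wedge cell(u,r_j,w)\to C_q$ |
| $\mathsf{tail}_j$ | $C_{q'}[r_j{:=}u]\wedge cell(u,w,r_j)\to C_q$ |
| $\mathsf{base}_j$ | $C_{q'}\to C_q[r_j{:=}p]$ |
| $\mathsf{test}_P$ | $C_{q'}\wedge P(r_1,\dots,r_a)\to C_q$ |

*Final rule.* $C_{q_0}\wedge z_1(c_1)\wedge\dots\wedge z_d(c_d)\to ok(y)$.

Inspection of the heads gives an observation that holds in the chase of any fact.

$(*)$ *A memory atom that is not in the initial fact is produced by the trigger that creates its owner. A null owns at most one memory atom.*

### 4.3 Soundness and Completeness

**Lemma 2.** *The chase $J$ of any database satisfies (L1), (L2) and (L3).*

*Proof.* Every term of $J$ satisfies $dom$, so (L1) follows from $(*)$ and the free rules. Say that a term *represents* $n$ for counter $i$ if an $s_i$-path of length $n$ leads from it to a term satisfying $z_i$.

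*(L2).* Start from the configuration in the body of the trigger that produced $ok(y)$. Repeatedly pass from a configuration to the body configuration of the step trigger that produced it. A database contains no configuration, so we end at a configuration produced by an exit rule. The steps spell a path from $q_0$, along which $p$ does not change.

We show that this path is a run from zero counters, in which each $c_i$ represents the current value of counter $i$. This holds at the start, by the body of the final rule.

- It is preserved by $\mathsf{inc}_i$, thanks to the atom $s_i(u,c_i)$ in the body.
- At $\mathsf{dec}_i$, the current term owns only the $s_i$-atom that this step produced. So the value is positive, and the next term represents its predecessor.
- At $\mathsf{zero}_i$, the current term owns only a $z_i$-atom. So the value is zero, and the next term satisfies $z_i$.

A null created by an exit rule owns no memory atom, so it represents no value. The last configuration therefore comes from the exit rule for $y$. Its state is $q_0$, and its second argument has no entry. By (A1), the trace is $\mathsf{read}\,w_0\cdots\mathsf{read}\,w_{n-1}$. The list $y$ has exactly $n$ entries, and $y[m]$ is the content of $r_1$ at the read that precedes $w_m$.

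Suppose that $r_j$ holds $t$ before $\mathsf{at}_j(v)$, where $v$ has address $l$. The rules for $\mathsf{head}_j$, $\mathsf{tail}_j$ and $\mathsf{base}_j$ show that $p[l]=t$. No other register changes during $\mathsf{at}_j(v)$. Hence $y[m]=p[\langle m,0\rangle]$, and assigning to each variable the entry of $p$ at its address satisfies the disjunct with word $w_m$.

*(L3).* Choose a satisfied disjunct of each $\Phi_m$, $m<n$, and a match for it. By (L1), some list $p$ holds at each relevant address the value of the corresponding variable. Take a run given by (A1) for the words of these disjuncts. The free rules provide terms that represent its final counter values. The exit rule for $y$ then provides a configuration for its end, with first argument $p$.

Now apply the step rules along the run, from its end to its beginning. The counter rules are applicable and keep the representation of the values. After the rules for $\mathsf{at}_j(v)$ have been applied, register $j$ holds the entry of $p$ at the address of $v$. So all tests succeed, and the reads prepend $t_{n-1},\dots,t_0$ to the list. The final rule concludes. □

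### 4.4 Finiteness of Rewritings

Now let $D$ be an arbitrary fact and $J$ its chase. Let $W_0\subseteq J$ be finite. Let $W$ be the least superset of $W_0$ with the following property: if a step trigger produces all the atoms of its head, and they all belong to $W$, then its body is included in $W$. We call these triggers *retained*. The set $W$ is finite, since the body of a trigger appears in the chase before the atoms it produces.

**Lemma 3.** *The size of $W$ is bounded by a function of $|W_0|$ that does not depend on $D$.*

*Proof.* A retained trigger has one configuration in its body. If this configuration was produced by a retained trigger, call that trigger its *successor*. Every retained trigger lies on a chain of successors that starts at the producer of a configuration of $W_0$. List these chains, and delete from each one the suffix it shares with previous chains. This partitions the retained triggers into at most $|W_0|$ sequences, called *threads*. Each thread spells a path of the automaton, and its triggers were applied in the reverse order of this path.

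Number the threads $\sigma_1,\sigma_2,\dots$ so that the earliest applied trigger of $\sigma_{j+1}$ was applied before that of $\sigma_j$. Let $W_j$ be the union of $W_0$ and the bodies of the triggers of $\sigma_1,\dots,\sigma_j$. The last of these sets is $W$. Call a term or an atom *old* for a thread if it was present before the earliest trigger of that thread was applied.

*Claim 1. A memory atom in a body of a thread $\sigma$ is old for $\sigma$ or produced by $\sigma$. If it is a $cell$-atom, it is old.*

By $(*)$, a memory atom with an old owner is old, and one whose owner was created by $\sigma$ is produced by $\sigma$. In a step rule, the owner of a memory atom of the body occurs in the body configuration. Each argument of the head configuration is fresh or occurs in the body. By induction in the order of application, all terms in the triggers of $\sigma$ are thus old or created by $\sigma$. This gives the first statement.

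Moreover, $p$ never changes, and a register of the head receives $p$, a register of the body, or an argument of a $cell$-atom owned by such a register. So registers always hold old terms. They own all the $cell$-atoms of the bodies, which gives the second statement.

*Claim 2. A memory atom produced by $\sigma_j$ belongs to $W_{j-1}$ or to a body of $\sigma_j$.*

The atom belongs to $W$. For $l>j$, it is neither old for $\sigma_l$ nor produced by $\sigma_l$. By Claim 1 it is in no body of $\sigma_l$.

*Claim 3. Let $N=|W_{j-1}|$. The path spelled by $\sigma_j$ is a run with at most $N$ reads, for some initial counter values that are at most $N$.*

Distinct reads produce distinct $cell$-atoms. By Claims 1 and 2 these atoms lie in $W_{j-1}$, so there are at most $N$ reads.

Fix a counter $i$ and follow the path, keeping a stack that is initially empty. At $\mathsf{inc}_i$, push the $s_i$-atom of the body. At $\mathsf{dec}_i$, pop if the stack is not empty, and otherwise call the step *unmatched*. We maintain two invariants:

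- from top to bottom, the stack is an $s_i$-path from the current term of counter $i$ to some term $b$, which is the current term itself if the stack is empty;
- if a step $\mathsf{zero}_i$ has occurred, then $z_i(b)\in J$.

A step $\mathsf{inc}_i$ preserves both. At $\mathsf{dec}_i$, the current term owns only the $s_i$-atom produced by this step. If the stack is not empty, its top is therefore this atom. If it is empty, then $z_i(b)$ fails, so no $\mathsf{zero}_i$ has occurred. At $\mathsf{zero}_i$, the current term owns no $s_i$-atom, so the stack is empty, and the next term satisfies $z_i$.

Give counter $i$ the number of unmatched steps as its initial value. At any time, its value is the height of the stack plus the number of unmatched steps still to come. This value is positive at each $\mathsf{dec}_i$ and zero at each $\mathsf{zero}_i$. Hence the path is a run.

It remains to count the unmatched steps. Suppose that the atom produced by one of them lies in a body of $\sigma_j$. Then it was pushed earlier on the path. As the stack is now empty, it was popped by another step, which also produced it. This is impossible. By Claim 2 the atom lies in $W_{j-1}$, so there are at most $N$ unmatched steps. This proves Claim 3.

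By (A2), $\sigma_j$ has at most $B(|W_{j-1}|)$ triggers. Their bodies have at most two atoms, so
$$|W_j|\le|W_{j-1}|+2B(|W_{j-1}|).$$
There are at most $|W_0|$ threads, and the lemma follows. □

**Lemma 4.** *$\mathcal R_\Phi$ is a fus.*

*Proof.* Let $h$ map a query $Q$ to the chase $J$ of a fact $D$. Obtain $W_0$ from $h(Q)$ by replacing each $ok$-atom that is not in $D$ with the body of the trigger that produced it. Define $W$ as above.

Call an atom *usable* if its predicate occurs in a rule body. If $D$ has no usable atom, then $J=D$ and $h(Q)$ is a small subset of $D$. Otherwise let $D'\subseteq D$ consist of:

- the atoms of $W\cap D$;
- one usable atom;
- for each term of $W$ that occurs in a usable atom of $D$, one such atom.

By Lemma 3, the size of $D'$ is bounded in terms of $|Q|$. Let $J'$ be the chase of $D'$. It contains a $dom$-atom, and every term of $D$ that occurs in $W\setminus D$ satisfies $dom$ in $J'$.

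We define a map $g$ that fixes the terms of $D$, sends nulls to terms satisfying $dom$ in $J'$, and sends $W$ into $J'$. Atoms of $W\cap D$ and atoms on $dom$ need no further attention. We treat the triggers of $J$ in their order of application.

- If the trigger is retained, its body is in $W$ and has already been sent into $J'$. Since $J'$ satisfies the rule, we can extend $g$ so that the head is sent into $J'$ too.
- Suppose it is not retained and creates a null $u$. Then at most one atom of its head is in $W$. If none is, send $u$ to any term satisfying $dom$. If one is, this atom is an instance of the head of a free rule or an exit rule, with $u$ in the existential position. The images of its other arguments satisfy $dom$, so that rule provides $g(u)$.
- Any other trigger produces no atom of $W$, except possibly on $dom$.

Since $J'$ satisfies the final rule, $g\circ h$ maps $Q$ to $J'$. Property 1 concludes. □

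Lemmas 2 and 4 prove Theorem 1.

## 5 Realizing Coherent Functions

Let $f$ be a bound and $\rho$ a computable coherent rewriting function on $\mathcal C_f$. The variables of a query will be matched to lists that satisfy $ok$. Each list carries claims about itself and older terms. Whenever it carries several claims, their conjunction, with the list itself quantified away, must be carried by an older list or confirmed by $\rho$ on the data. Sparsity makes it possible to reserve finitely many places in a list for each kind of claim.

### 5.1 The Rules

A *pattern* is a constant-free conjunctive query $\varphi(x_1,\dots,x_k)$ on $T$, with an ordered list of $k\ge0$ distinct free variables that all occur in it. Patterns are taken up to renaming of variables. Fix a computable sequence $\varphi_0,\varphi_1,\dots$ of patterns with at least one free variable, in which each pattern with $k\ge1$ free and $b$ bound variables occurs exactly $f(b+1)^{k-1}$ times. The index $m$ is a *slot* for $\varphi_m$.

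We define some UCQs on $S\cup\{cell,nil\}$. We use $x=x'$ as an abbreviation of $\exists u\,\exists v\,(cell(u,x,v)\wedge cell(u,x',v))$, which defines equality under (L1).

For a pattern $\varphi(\vec x)$, take distinct constants $\vec c$. If $\varphi(\vec c)\in\mathcal C_f$, let $\mathrm{Data}_\varphi(\vec x)$ be the disjunction of the elements of $\rho(\varphi(\vec c))$, with $\vec x$ in place of $\vec c$. Otherwise let it be false. Next, put
$$\mathrm{Tup}(e;u_1,\dots,u_l)=\exists w\,(e[0]=w)\wedge\bigwedge_{j=1}^{l}e[j]=u_j,$$
$$\mathrm{Post}_\varphi(x,\vec u)=\bigvee_{m:\ \varphi_m=\varphi}\exists e\,\big(x[m]=e\wedge \mathrm{Tup}(e;\vec u)\big).$$
For patterns without free variables, $\mathrm{Post}_\varphi$ is false.

Arguments may have to be identified and reordered. For a pattern $\psi$ with $l$ free variables and a surjection $\theta:\{1,\dots,l\}\to\{1,\dots,k\}$, let $\psi^\theta(y_1,\dots,y_k)=\psi(y_{\theta(1)},\dots,y_{\theta(l)})$. Put
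$$\mathrm{Sup}_\psi(x_1,\dots,x_l)=\bigvee_{k,\theta}\exists\vec y\,\Big(\bigwedge_i x_i=y_{\theta(i)}\wedge\big(\mathrm{Data}_{\psi^\theta}(\vec y)\vee\mathrm{Post}_{\psi^\theta}(\vec y)\big)\Big).$$

For a finite non-empty set $M$ of slots, let $\vec u_M$ be the concatenation of disjoint tuples of variables $\vec u_i$, $i\in M$, and consider the pattern
$$\psi_M(\vec u_M)=\exists x\bigwedge_{i\in M}\varphi_i(x,\vec u_i).$$
The tests are
$$\Phi_m(x_0,\dots,x_m)=\bigwedge_{\emptyset\ne M\subseteq\{0,\dots,m\}}\Big(\bigvee_{i\in M}nil(x_i)\ \vee\ \exists\vec u_M\Big(\bigwedge_{i\in M}\mathrm{Tup}(x_i;\vec u_i)\wedge\mathrm{Sup}_{\psi_M}(\vec u_M)\Big)\Big).$$
This sequence is computable, so Theorem 1 gives a *fus* $\mathcal R_\Phi$.

Let $\mathrm{Const}(x)$ be the UCQ saying that $x$ occurs in an atom on $S$. We obtain $\mathcal R$ from $\mathcal R_\Phi$ by adding, for each $P\in T$, the rules
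$$\mathrm{Sup}_{P(\vec x)}(\vec x)\wedge\bigwedge_i\big(ok(x_i)\vee\mathrm{Const}(x_i)\big)\to P(\vec x),$$
with one rule for each disjunct of the body.

No predicate of $T$ occurs in a rule body. A query can thus be rewritten by first keeping or unfolding each of its atoms on $T$, and then rewriting the finitely many results with $\mathcal R_\Phi$. Hence $\mathcal R$ is a *fus*.

### 5.2 Soundness and Completeness

Fix a database $F$. Let $J$ be its chase with $\mathcal R_\Phi$, completed by applying the added rules. It is a universal model of $F$ and $\mathcal R$, and it satisfies (L1)–(L3).

**Property 3.** *If $J\models\mathrm{Data}_\varphi(\vec t)$, then $\vec t$ consists of constants, $\varphi(\vec t)\in\mathcal C_f$ and $F\vdash\varphi(\vec t)$. The converse holds if the constants $\vec t$ are distinct.*

*Proof.* Let $g$ match some $A\in\rho(\varphi(\vec c))$ in $F$, sending $\vec c$ to $\vec t$. All of $\vec c$ occurs in $A$, so $\vec t$ consists of constants of $F$. Viewing the variables of $A$ as fresh constants, we have $A\vdash\varphi(\vec c)$. Genericity gives $g(A)\vdash\varphi(\vec t)$, and $g(A)\subseteq F$. For the converse, apply genericity to a permutation of the constants that sends $\vec t$ to $\vec c$. □

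**Lemma 5.** *If a $T$-query $Q$ maps to $J$, then $Q\ge Q^*$ for some $Q^*\in\mathcal C_f$ with $F\vdash Q^*$.*

*Proof.* A *claim* is a formula $\varphi(\vec t)$ such that $\mathrm{Data}_\varphi(\vec t)$ or $\mathrm{Post}_\varphi(\vec t)$ holds in $J$, and each term of $\vec t$ is a constant or satisfies $ok$. A finite set of claims denotes a query, namely their conjunction with nulls read as variables. Every atom of $J$ on $T$ is a claim, so $Q$ maps to such a query. We remove the nulls from the arguments of the claims one at a time, without changing this query up to equivalence.

Let $y$ be the youngest null among the arguments. By Property 3, a claim with argument $y$ satisfies $\mathrm{Post}$. By (L1), its first argument is younger than its other arguments. So it has the form $\varphi_i(y,\vec t_i)$, where $\mathrm{Tup}(y[i];\vec t_i)$ holds and $y$ does not occur in $\vec t_i$. The slot $i$ determines $\vec t_i$.

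Choose one slot for each of these claims, and let $M$ be the set of chosen slots. By (L2), the test $\Phi_{\max M}$ holds for the entries of $y$. For $i\in M$, the term $y[i]$ has an entry, so it does not satisfy $nil$. Therefore $\mathrm{Sup}_{\psi_M}(\vec t_M)$ holds, where $\vec t_M$ concatenates the $\vec t_i$. This means that
$$\exists y\bigwedge_{i\in M}\varphi_i(y,\vec t_i)$$
is a claim. It replaces all the claims that mention $y$, and it has no new argument.

In the end all arguments are constants. Constants have no entries, so all remaining claims satisfy $\mathrm{Data}$. Their conjunction $Q^*$ is as required, by Property 3 and the conjunction condition. □

**Lemma 6.** *If $Q\in\mathcal C_f$ and $F\vdash Q$, then $Q$ maps to $J$.*

*Proof.* Fix an order that witnesses the sparsity of $Q$. We perform variable elimination along this order, keeping all partial conjunctions.

To *file* a formula is to put it in the set $\Gamma(v)$, where $v$ is its greatest free variable, or in the set $\Gamma_0$ if it has no free variable. First file all atoms of $Q$. Then, for each variable $v$ in decreasing order and each non-empty $\Delta\subseteq\Gamma(v)$, file $\exists v\bigwedge\Delta$. All these sets are finite.

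We view a filed formula $\gamma$ as a conjunctive query by renaming its bound variables apart. Its *free terms* are its free variables and its constants. The following properties are immediate by induction.

- (a) Undoing the renaming maps $\gamma$ to $Q$. If $\gamma\in\Gamma(v)$, the bound variables are sent to variables greater than $v$.
- (b) In the shape of $\gamma$, any two free terms are joined by a path whose inner vertices are bound variables.

*There are enough slots.* Write each $\gamma\in\Gamma(v)$ as $\varphi(v,\vec u)$, where $\varphi$ is a pattern and $\vec u$ lists the other free terms without repetition. Let $\varphi$ have $k$ free and $b$ bound variables. By (a) and (b), each term of $\vec u$ is $(b+1)$-reachable from $v$ in $Q$. So at most $f(b+1)^{k-1}$ tuples $\vec u$ occur with $\varphi$. We can therefore give the pairs $(\varphi,\vec u)$ that occur in $\Gamma(v)$ distinct slots, each being a slot for its pattern.

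*Each $\gamma\in\Gamma_0$ belongs to $\mathcal C_f$.* Order its variables by the position of their quantifiers, from left to right. Let $x$ be the copy of $w$ that is bound by a subformula $\delta=\exists w\bigwedge\Delta$. The other variables bound in $\delta$ are greater than $x$. The free terms of $\delta$ are constants or are smaller than $x$. A variable bound in $\delta$ is adjacent only to terms of $\delta$.

Hence a path witnessing that a term is $r$-reachable from $x$ has its inner vertices bound in $\delta$, and ends at a free term of $\delta$. Undoing the renaming gives a walk in $Q$ that witnesses $r$-reachability from $w$. Distinct free terms of $\delta$ remain distinct in $Q$. So at most $f(r)$ terms are $r$-reachable from $x$.

By (a) and monotonicity, $F\vdash\gamma$ for each $\gamma\in\Gamma_0$. By Property 3, $\gamma$ satisfies $\mathrm{Data}$, its constants being listed without repetition.

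*The homomorphism.* Let $h$ fix the constants of $Q$, which all occur in $F$. We define $h(v)$ for the variables $v$ in increasing order, so that $ok(h(v))$ holds, and $\mathrm{Post}_\varphi(h(v),h(\vec u))$ holds for each $\varphi(v,\vec u)\in\Gamma(v)$.

Let $n$ exceed all the slots used for $v$. If slot $i<n$ is given to $(\varphi_i,\vec u_i)$, use (L1) to choose $t_i$ with $\mathrm{Tup}(t_i;h(\vec u_i))$. For the other $i<n$, choose $t_i$ with $nil(t_i)$.

We check the conjunct of $\Phi_m(t_0,\dots,t_m)$ for a set $M$, where $m<n$. It holds if $M$ contains an unused slot. Otherwise $\psi_M(\vec u_M)$ is a filed formula, with its free terms listed possibly several times. It lies in $\Gamma_0$, where $\mathrm{Data}$ holds, or in some $\Gamma(v')$ with $v'<v$, where $\mathrm{Post}$ holds by induction. In both cases $\mathrm{Sup}_{\psi_M}(h(\vec u_M))$ holds. So (L3) provides $h(v)$.

Finally, each atom $P(\vec u)$ of $Q$ was filed, so $\mathrm{Sup}_{P(\vec x)}(h(\vec u))$ holds for the same reason. The added rules give $P(h(\vec u))\in J$. □

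**Theorem 2.** *Let $S$ and $T$ be disjoint and let $f$ be a bound. A rewriting function on $\mathcal C_f$ is realized by a fus if and only if it is coherent and defines the same relation $\vdash$ as some computable rewriting function.*

*In that case the fus $\mathcal R$ can be chosen so that, for every database $F$ and every $T$-query $Q$, sparse or not,*
$$F,\mathcal R\models Q\iff Q\ge Q^*\text{ for some }Q^*\in\mathcal C_f\text{ with }F\vdash Q^*.$$

*Proof.* Necessity is Property 2. For sufficiency, Lemmas 5 and 6 give the displayed equivalence. For $Q\in\mathcal C_f$, its right-hand side is equivalent to $F\vdash Q$ by monotonicity. □

## 6 Sparsity Is Necessary

### 6.1 Dependence on Nearby Ancestors

Let $\mathcal R$ be any *fus*, and $J$ the chase of a database $F$. For a null $a$, let $H(a)$ be the instantiated head of the trigger that created $a$. For a constant $a$, let $H(a)=\emptyset$. Put
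$$N_0(a)=\emptyset,\qquad N_{\ell+1}(a)=H(a)\cup\bigcup_{t\text{ a term of }H(a)}N_\ell(t).$$
The next proof minimizes the dates of the atoms in a witness, in the spirit of the multiset argument of [LOT26].

**Lemma 7.** *Given a fus $\mathcal R$ and a constant-free conjunctive query $\varphi(x,x')$, one can compute $\ell_0$ with the following property. For all $\ell\ge\ell_0$, all databases $F$ and all terms $a,b$ of the chase $J$,*
$$J\models\varphi(a,b)\iff F\cup N_\ell(a)\cup N_\ell(b),\ \mathcal R\models\varphi(a,b),$$
*where nulls are read as constants.*

*Proof.* The implication from right to left holds because $J$ is a model of $\mathcal R$. Let $\ell_0$ be the largest size of a query in the minimal rewriting sets of $\varphi(c,c')$ and $\varphi(c,c)$, for distinct constants $c,c'$.

Assume $J\models\varphi(a,b)$, and number the atoms of $J$ in order of appearance. Among the finite sets $W\subseteq J$ with $W,\mathcal R\models\varphi(a,b)$, choose one that minimizes the sum of $2^i$ over the numbers $i$ of its atoms. It is minimal for inclusion, so $|W|\le\ell_0$.

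Call a trigger *used* if it produced an atom of $W$. Define the *anchored* triggers inductively: a used trigger is anchored if it creates $a$, $b$, or a term in the head of an anchored trigger.

Suppose that some used trigger is not anchored, and let $\tau$ be the last one applied. Its nulls differ from $a$ and $b$. They occur in no atom of $W$ that $\tau$ did not produce, because the producer of such an atom would be later than $\tau$, hence anchored. Replace in $W$ the atoms produced by $\tau$ with the body of $\tau$. Any model of the new set and $\mathcal R$ contains an image of $W$ under a map that moves only the nulls of $\tau$. So the new set still entails $\varphi(a,b)$. Its sum is smaller, a contradiction.

All used triggers are thus anchored. There are at most $\ell_0$ of them, so each is reached from $a$ or $b$ by a chain of at most $\ell_0$ triggers. Hence $W\subseteq F\cup N_{\ell_0}(a)\cup N_{\ell_0}(b)$. □

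### 6.2 A Test Function

Let $S=\{A,E\}$ and $T=\{red,blue\}$, where $A$ is unary and the other predicates are binary. In this section, red and blue paths are directed and non-empty.

Call a $T$-query *proper* if none of its atoms has a constant as first argument. For such a query, let $Q^E$ consist of:

- the atoms $A(t)$, for all terms $t$ of $Q$;
- the atoms $E(u,v)$ such that some term has a red path to $u$ and a blue path to $v$.

Put $\rho^*(Q)=\{Q^E\}$ if $Q$ is proper, and $\rho^*(Q)=\emptyset$ otherwise.

This function is computable and coherent. Indeed, a homomorphism from $Q_1$ to a proper $Q_2$ shows that $Q_1$ is proper, and maps $Q_1^E$ to $Q_2^E$. In a proper query, constants occur only at the ends of paths. So the operation $Q\mapsto Q^E$ commutes with conjunction and with substitution of constants.

We use two results from graph theory. The number $\mathrm{scol}_r(G)$ is the least $k$ such that, in some order, fewer than $k$ vertices are $r$-reachable from each vertex of $G$, all vertices being treated as variables. An *$r$-subdivision* of a graph replaces its edges by internally disjoint paths of length at most $r$.

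- **(G1)** There is a computable function $\beta$ with the following property. If every graph $H$ that has a $(2r+1)$-subdivision in $G$ has at most $d\,|V(H)|$ edges, then $\mathrm{scol}_r(G)\le\beta(r,d)$. This follows from the explicit bounds in [GKR+18] and [Dvo13].
- **(G2)** Every graph $G$ has a single order in which, for all $r$, fewer than $(2^r+1)\,\mathrm{scol}_{2r}(G)^{4r}$ vertices are $r$-reachable from each vertex [HK21, Theorem 1.4].

Let $\rho$ be a rewriting function on all $T$-queries and $\mathcal G$ a class of shapes. A rule set $\mathcal R$ is *sound* for $\rho$ if $F,\mathcal R\models Q$ implies $F\vdash Q$, for all databases $F$ and all $T$-queries $Q$. It is *complete on $\mathcal G$* if the converse holds whenever the shape of $Q$ is in $\mathcal G$.

**Theorem 3.** *For a class $\mathcal G$ of shapes that is closed under subgraphs, the following are equivalent.*

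1. *There is a bound $f$ such that all shapes of $\mathcal G$ are $f$-sparse.*
2. *For all disjoint $S$ and $T$, every computable coherent rewriting function on all $T$-queries has a fus that is sound for it and complete on $\mathcal G$.*
3. *Some fus is sound for $\rho^*$ and complete on $\mathcal G$.*

*Proof.* To derive 2 from 1, apply Theorem 2 to the restriction of the function to $\mathcal C_f$. Soundness follows from the displayed equivalence and monotonicity. Clearly 2 implies 3. Now let $\mathcal R$ be as in 3, and fix $r$.

*Profiles.* For a finite non-empty set $C$ of constants, let $F_C$ consist of the atoms $A(c)$ for $c\in C$ and $E(c,c')$ for distinct $c,c'\in C$. Let $J$ be its chase. We have two facts.

- (i) No pair of terms of $J$ is joined by both a red and a blue path. Otherwise a constant-free query $Q$ made of two such paths would be entailed. But $Q^E$ has a loop and $F_C$ has none, which contradicts soundness.
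- (ii) Suppose that $Q$ is proper, has its shape in $\mathcal G$, and that $Q^E$ has no loop. Then $Q$ maps to $J$ as soon as $C$ is large enough and contains the constants of $Q$.

Take $\ell$ given by Lemma 7 for all red paths of length at most $r$. For each term $a$ of $J$, list $a$ and the terms of $N_\ell(a)$ as $t_1(a)=a,t_2(a),\dots,t_K(a)$, padding with repetitions of $a$. The *type* of $a$ records the equalities in this list, which of its members are constants, and which atoms on them belong to $N_\ell(a)$. The number $K$ and a bound $L$ on the number of types are computable from $r$, and do not depend on $C$.

The *profile* of a pair $(a,b)$ consists of the two types and the set $\{(i,j):t_i(a)=t_j(b)\}$. Every permutation of $C$ is an automorphism of $F_C$. So Lemma 7 gives a third fact.

- (iii) For fixed $C$, the profile of $(a,b)$ determines whether $J$ has a red path of length at most $r$ from $a$ to $b$.

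*Few constants are near a variable.* Suppose that, in a shape of $\mathcal G$, a variable $v$ is joined to $2K+2$ distinct constants by paths of length at most $r$ that share only $v$ and whose inner vertices are variables. Direct these paths away from $v$, and color $K+1$ of them red and the others blue. By (ii), the resulting query maps to $J$ for a suitable $C$.

Let $a$ be the image of $v$. Some end $c$ of a red path and some end $c'$ of a blue path do not occur in the list of $a$. Then $(a,c)$ and $(a,c')$ have the same profile. By (iii) there is a red path from $a$ to $c'$, which contradicts (i).

Now take any variable of a shape of $\mathcal G$, and the constants joined to it by paths of length at most $r$ whose inner vertices are variables. They are the leaves of a breadth-first tree of depth at most $r$. By the above, each node of this tree has at most $2K+1$ children. So there are at most $(2K+1)^r$ such constants.

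*Subdivided graphs have few edges.* We adapt the hashing and counting argument used for adjacency sketches in [EHK22]. Let $H$ be a bipartite graph with $n$ vertices and $m\ge1$ edges. Suppose that it has an $r$-subdivision among the variables of a shape of $\mathcal G$. We may assume that $H$ has no isolated vertex.

For each red/blue coloring $\chi$ of the edges of $H$, form a query $Q_\chi$ by directing each path of the subdivision from left to right and giving it the color of its edge. Two of these paths share at most one vertex, so $Q_\chi^E$ has no loop. By (ii), for one large $C$, each $Q_\chi$ has a homomorphism $h_\chi$ to $J$. By (i) and (iii), the profile of $(h_\chi(u),h_\chi(v))$ determines the color $\chi(uv)$, through a function that does not depend on $\chi$. Extend this function arbitrarily to all triples made of two types and a set of pairs of indices.

Hash the finitely many relevant terms independently and uniformly into $\{1,\dots,4K^2\}$. For a given edge, hashing changes the set of equalities between the two lists with probability at most $1/4$. So for each $\chi$, some choice of hash values changes this set for at most $m/4$ edges.

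Label each vertex $u$ of $H$ with the type of $h_\chi(u)$ and its hashed list. There are at most $\Lambda=L(4K^2)^K$ possible labels. The labeling determines a coloring that differs from $\chi$ on at most $m/4$ edges. The binary entropy of $1/4$ is less than $5/6$, so a Hamming ball of radius $m/4$ contains at most $2^{5m/6}$ colorings. Therefore
$$2^m\le\Lambda^n\,2^{5m/6},\qquad\text{that is,}\qquad m\le6n\log_2\Lambda .$$
Every graph has a bipartite subgraph with at least half of its edges. So $m\le12n\log_2\Lambda$ holds without assuming that $H$ is bipartite.

*Conclusion.* These estimates are computable from $r$. By (G1) and (G2), the variables of each shape of $\mathcal G$ have an order in which the number of $r$-reachable variables has a computable bound. Adding the estimate for the constants, and making the result non-decreasing, gives $f$. □

The limit is reached even by simple queries. No *fus* is sound for $\rho^*$ and complete on all stars with a variable at the center and constants at the leaves. The same holds for any subgraph-closed class of constant-free shapes that is nowhere dense without having bounded expansion.

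## 7 Consequences and Perspectives

Theorem 2 does not ask where a rewriting function comes from. It therefore applies to ontologies in other languages, finite or not.

**Corollary 1.** *Let $\mathcal O$ be any set of constant-free first-order sentences, and $f$ a bound. Suppose that, from each $Q\in\mathcal C_f$, one can compute a UCQ on $S$, with constants from $Q$, that holds in a database $F$ containing the constants of $Q$ exactly when $F,\mathcal O\models Q$. Then there is a fus $\mathcal R$ such that, for all databases $F$ and all $T$-queries $Q$ with constants from $F$:*

1. *$F,\mathcal R\models Q$ implies $F,\mathcal O\models Q$;*
2. *the converse holds if $Q\in\mathcal C_f$;*
3. *the converse holds for all $Q$ if $\mathcal O$ is a set of rules and each database has a universal model whose finite sets of atoms on $T$ are $f$-sparse, nulls being read as variables.*

*Proof.* Conjoin the given UCQ with $\mathrm{Const}(c)$ for each constant $c$ of $Q$. The resulting function is coherent, by the elementary properties of first-order entailment. Theorem 2 gives 1 and 2. For 3, apply 2 to the image of $Q$ in the universal model. □

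The condition in item 3 holds in Example 1, where the chase adds only disjoint paths. It also holds for every finite set of guarded rules, with a constant bound, by the usual tree decomposition of the chase.

**Corollary 2.** *For $w\in\{0,1\}^n$, let*
$$Q_w=start(x_0)\wedge e_{w_1}(x_0,x_1)\wedge\dots\wedge e_{w_n}(x_{n-1},x_n)\wedge end(x_n),$$
*and let $F=\{A(a)\}$.*

1. *For every decidable language $L$, there is a fus $\mathcal R$ such that $F,\mathcal R\models Q_w$ if and only if $w\in L$.*
2. *For every recursively enumerable class of fus, some fus disagrees with each member of the class on $F$ and some query $Q_w$.*

*Proof.* For 1, put $\rho(Q)=\{A(x)\}$ if $Q$ has no constant, has no directed cycle, and satisfies $Q_w\ge Q$ only for words $w\in L$. Otherwise put $\rho(Q)=\emptyset$. This function is computable, since a query without directed cycles has finitely many directed walks. It is coherent, since each $Q_w$ is connected. Finally, $Q_w\ge Q_{w'}$ holds only if $w=w'$, and $Q_w$ is sparse for the constant bound $1$. Theorem 2 applies.

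For 2, enumerate the class as $\mathcal R_0,\mathcal R_1,\dots$, and apply 1 to the decidable language $\{1^i: F,\mathcal R_i\not\models Q_{1^i}\}$. □

Thus no recognizable class of *fus* has the expressive power of all *fus*, even with auxiliary predicates. The diagonal argument of [ZZY+20] does not give this, since the ontology it builds relies on inequalities and need not be expressible by existential rules.

Three questions remain open. First, Theorem 3 shows that computability and coherence do not suffice beyond sparse queries, but we do not characterize the functions that a *fus* can realize there. Second, the proof of Lemma 3 uses the fact that no rule derives an atom on $S$, and we do not know whether Theorem 2 has an analogue when data and queries share predicates. Third, our auxiliary predicates have large arity. They cannot all be made binary with single-atom heads, because such *fus* have rewritings whose elements are of linear size [OMCR22], whereas Example 1 requires quadratic size. It would be interesting to know the least arity that suffices.

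## References

[BCK+21] C. Bourgaux, D. Carral, M. Krötzsch, S. Rudolph, and M. Thomazo. Capturing homomorphism-closed decidable queries with existential rules. In *KR*, 2021. arXiv:2107.07811.

[BLMS11] J.-F. Baget, M. Leclère, M.-L. Mugnier, and E. Salvat. On rules with existential variables: Walking the decidability line. *Artificial Intelligence*, 175(9–10):1620–1654, 2011.

[CGL12] A. Calì, G. Gottlob, and T. Lukasiewicz. A general Datalog-based framework for tractable query answering over ontologies. *Journal of Web Semantics*, 14, 2012.

[CGP10] A. Calì, G. Gottlob, and A. Pieris. Query answering under non-guarded rules in Datalog+/-. In *RR*, 2010.

[Dav56] M. Davis. A note on universal Turing machines. In *Automata Studies*. Princeton University Press, 1956.

[Dvo13] Z. Dvořák. Constant-factor approximation of the domination number in sparse graphs. *European Journal of Combinatorics*, 34(5), 2013.

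[EHK22] L. Esperet, N. Harms, and A. Kupavskii. Sketching distances in monotone graph classes. arXiv:2202.09253, 2022.

[GKR+18] M. Grohe, S. Kreutzer, R. Rabinovich, S. Siebertz, and K. Stavropoulos. Coloring and covering nowhere dense graphs. *SIAM Journal on Discrete Mathematics*, 32(4), 2018.

[HK21] J. van den Heuvel and H. A. Kierstead. Uniform orderings for generalized coloring numbers. *European Journal of Combinatorics*, 91, 2021. arXiv:1907.12149.

[KLMT13] M. König, M. Leclère, M.-L. Mugnier, and M. Thomazo. Sound, complete and minimal UCQ-rewriting for existential rules. arXiv:1311.3198, 2013.

[LOT26] L. Larroque, P. Ostropolski-Nalewaja, and M. Thomazo. No cliques allowed: The next step towards BDD/FC conjecture. arXiv:2603.09558, 2026.

[MR67] A. R. Meyer and D. M. Ritchie. The complexity of loop programs. In *ACM National Conference*, 1967.

[NO12] J. Nešetřil and P. Ossona de Mendez. *Sparsity: Graphs, Structures, and Algorithms*. Springer, 2012.

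[OMCR22] P. Ostropolski-Nalewaja, J. Marcinkowski, D. Carral, and S. Rudolph. A journey to the frontiers of query rewritability. In *PODS*, 2022. arXiv:2012.11269.

[RT15] S. Rudolph and M. Thomazo. Characterization of the expressivity of existential rule queries. In *IJCAI*, 2015.

[Zhu09] X. Zhu. Colouring graphs with bounded generalized colouring number. *Discrete Mathematics*, 309(18), 2009.

[ZJ22] H. Zhang and G. Jiang. Characterizing the program expressive power of existential rule languages. In *AAAI*, 2022. arXiv:2112.08136.

[ZZY16] H. Zhang, Y. Zhang, and J.-H. You. Expressive completeness of existential rule languages for ontology-based query answering. In *IJCAI*, 2016. arXiv:1604.05006.

[ZZY+20] H. Zhang, Y. Zhang, J.-H. You, Z. Feng, and G. Jiang. Towards universal languages for tractable ontology mediated query answering. In *AAAI*, 2020. arXiv:1911.11359.
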